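\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tf}{\tilde F}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Blind Deconvolution Demixing of Modulated Inputs:\\ A Proof without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver observes the sum of $N$ convolutions, each between an unknown $M$-tap channel and an unknown signal from a known $K$-dimensional subspace, modulated by $Q$ random signs. The main theorem of Hameed and Ahmed says that regularized gradient descent, started near the truth, recovers the signals and channels to a prescribed accuracy at a linear rate. We give a short proof that needs no chaining and no covering numbers. The uniform estimate comes from integrating over the level sets of a spectrum, and the regularizer is handled by its convexity. The proof also gives more. The same initial guesses lead to exact recovery from noiseless data once $Q\gtrsim N(K+M)\log^2L$, up to coherences, where $L\ge Q$ is the number of samples.
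\end{abstract}

\section{Introduction}
We consider the recovery of signals $s_n$ and channels $h_n$ from the single mixture
\[
y=\sum_{n=1}^N (r_n\odot s_n)\circledast h_n ,
\]
in which the $r_n$ are known random sign sequences, $\odot$ is the entrywise product and $\circledast$ is circular convolution. This version of blind deconvolution demixing models an uplink where several users spread their messages over one band and send no training symbols.

The first guarantees were for Gaussian signal subspaces. Ahmed, Recht and Romberg \cite{ARR} treated one user by convex programming, and \cite{LS1,JKS} extended that approach to several users. Li, Ling, Strohmer and Wei \cite{LLSW} analyzed regularized gradient descent for one user, and Ling and Strohmer \cite{LS2} did so for several. Pinilla and Egiazarian \cite{PE} recently treated one user and a Gaussian subspace with a different objective. Ahmed \cite{Ahmed} replaced the Gaussian subspace by a deterministic one together with random signs. Hameed and Ahmed \cite{HA} carried this model over to demixing, and theirs is the only proof of the demixing theorem that we know of. It derives two restricted isometry properties (RIP) from the chaining bound of \cite{KMR}, Dudley's integral and entropy estimates. It then examines the gradient of the regularizer case by case, and takes the convergence argument from earlier papers.

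Our proof rests on two observations. First, a level set of the spectrum of a filter is a union of arcs, and the number of arcs, integrated over the levels, is $O(M)$. One weighted union bound over sets of frequencies therefore controls all filters at once (Lemma~\ref{lem:rankone}). Second, the regularizer is convex. If an iterate is compared with an exact solution at which the regularizer vanishes, the gradient of the regularizer never has to be computed (Lemmas~\ref{lem:near} and~\ref{lem:reg}). The only results we quote are three textbook inequalities, stated in Appendix~\ref{app:prelim}.

Several ingredients are borrowed. The overall descent scheme, the splitting of the error into a tangent part and a remainder, and the treatment of noise and of the spectral initializer follow \cite{LLSW,LS2,Ahmed,HA}. Lemma~\ref{lem:chaos} combines the decoupling and self-bounding step of \cite{KMR} with an iterated matrix Khintchine inequality, a device due to Haagerup and Pisier \cite{HP}; see \cite{BLNV}. The co-area identity in Lemma~\ref{lem:rankone} is classical.

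\section{Problem Setup}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\one_j$ for a standard basis vector, and $\one_W$ for the indicator of a set. The letter $C$ and the sign $\lesssim$ refer to absolute constants.

Let $L\ge\max(Q,M,2)$. Let $\mF$ be the unitary $L\times L$ DFT matrix, indexed from zero, and let $\mF_J$ consist of its first $J$ columns. For $a\in\C^M$ put $\hat a=\sqrt L\,\mF_Ma$. The matrices $\mC_n\in\mathbb R^{Q\times K}$ are fixed and have orthonormal columns. The vector $r=(r_1,\dots,r_N)\in\{\pm1\}^{NQ}$ has independent Rademacher entries. Define linear maps $\A_n:\C^{M\times K}\to\C^L$ by
\begin{equation}\label{eq:A}
\A_n(ab^T)=\hat a\odot\mF_Q(r_n\odot\mC_nb)=\operatorname{diag}(\hat a)\,\mF_Q\operatorname{diag}(\mC_nb)\,r_n .
\end{equation}
For a block diagonal matrix $Z$ with blocks $Z_n$, let $\A(Z)=\sum_n\A_n(Z_n)$. If $c_{qn}^T$ is row $q$ of $\mC_n$, then the coefficient of $r_n[q]$ in $\A(Z)$ has norm $\|Z_nc_{qn}\|$. Hence
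\begin{equation}\label{eq:iso}
\E\|\A(Z)\|^2=\|Z\|_F^2 .
\end{equation}
Let $Z(h,x)$ have blocks $h_nx_n^T$, and let $Z_0=Z(h_0,x_0)$ be the ground truth. The observation in the Fourier domain is $\hat y=\A(Z_0)+e$. We normalize $\|h_{n0}\|^2=\|x_{n0}\|^2=d_{n0}>0$ and put
\[
d_0^2=\sum_nd_{n0}^2,\qquad d_{\min}=\min_nd_{n0},\qquad \kappa=\max_nd_{n0}/d_{\min}.
\]
Note that $d_0\le\sqrt N\kappa\,d_{\min}$.

\subsection{Coherence Parameters}
As in \cite{HA}, set
\[
\mu^2=\max_n\frac{\|\hat h_{n0}\|_\infty^2}{d_{n0}},\qquad
\nu^2=\max_n\frac{Q\|\mC_nx_{n0}\|_\infty^2}{d_{n0}},\qquad
\nu_{\max}^2=Q\max_{n,q,k}|\mC_n[q,k]|^2 .
\]
All three are at least $1$. We abbreviate $\Lambda=\mu^2\nu_{\max}^2K+\nu^2M$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sup}
\|\hat a\|_\infty^2\le M\|a\|^2,\qquad \|\mC_nb\|_\infty^2\le\frac{\nu_{\max}^2K}{Q}\|b\|^2 .
\end{equation}

\section{Wirtinger Gradient Descent Algorithm}
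The objective of \cite{HA} is $\tf=F+G$, where $F(h,x)=\|\A(Z(h,x))-\hat y\|^2$, $G=\sum_nG_n$, and
\[
G_n=\rho\Bigg[G_0\Big(\frac{\|h_n\|^2}{2d_n}\Big)+G_0\Big(\frac{\|x_n\|^2}{2d_n}\Big)
+\sum_\ell G_0\Big(\frac{|\hat h_n[\ell]|^2}{8d_n\mu^2}\Big)
+\sum_qG_0\Big(\frac{Q|c_{qn}^Tx_n|^2}{8d_n\nu^2}\Big)\Bigg]
\]
with $G_0(z)=\max(z-1,0)^2$. Since $G_0$ is convex and nondecreasing, $G$ is convex. We assume
\begin{equation}\label{eq:par}
0.9d_{n0}\le d_n\le1.1d_{n0},\qquad \rho\ge(0.9d_0)^2,
\end{equation}
which includes the parameter choices of \cite{HA}. With $w=(h,x)$ and $\nabla=\partial/\partial\bar w$, the algorithm is
\begin{equation}\label{eq:gd}
w^{t+1}=w^t-\eta\nabla\tf(w^t).
\end{equation}
The derivative of $\tf$ in a direction $\Delta$ is $2\Re\langle\nabla\tf,\Delta\rangle$.

The \emph{spectral initializer} takes a best rank-one approximation $\tilde h_n\tilde x_n^T$ of $\A_n^*(\hat y)$, with $\|\tilde h_n\|^2=\|\tilde x_n\|^2=:d_n$. It projects $\tilde h_n$ onto $\{a:\|\hat a\|_\infty\le2\mu\sqrt{d_n}\}$ and $\tilde x_n$ onto $\{b:\sqrt Q\|\mC_nb\|_\infty\le2\nu\sqrt{d_n}\}$.

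\subsection{Neighborhood Sets}
In each of the following sets the condition is imposed for every $n$:
\begin{align*}
\N_{d_0}&=\{w:\|h_n\|,\|x_n\|\le2\sqrt{d_{n0}}\},&
\N_\mu&=\{w:\|\hat h_n\|_\infty\le4\mu\sqrt{d_{n0}}\},\\
\N_\nu&=\{w:\sqrt Q\|\mC_nx_n\|_\infty\le4\nu\sqrt{d_{n0}}\},&
\N_\varepsilon&=\{w:\|h_nx_n^T-h_{n0}x_{n0}^T\|_F\le\varepsilon d_{n0}\}.
\end{align*}
Put
\[
\N=\N_{d_0}\cap\N_\mu\cap\N_\nu\cap\N_\varepsilon,\qquad
\N_{\rm init}=\tfrac1{\sqrt3}\N_{d_0}\cap\tfrac1{\sqrt3}\N_\mu\cap\tfrac1{\sqrt3}\N_\nu\cap\N_{\frac{2\varepsilon}{5\sqrt N\kappa}} .
\]
Let $C_L\ge d_{\min}$ be any Lipschitz constant of $\nabla\tf$ on $\N$. Lemma~\ref{lem:smooth} provides an explicit one.

\section{Main Results}
\begin{thm}\label{thm:main}
There are absolute constants $c_1,c_2>0$ with the following property. Fix $0<\varepsilon\le1/15$ and $0\le\delta\le\frac{2\varepsilon}{5\sqrt N\kappa}$, and suppose that
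\begin{equation}\label{eq:Q}
L\ge Q\ge c_1N(\mu^2\nu_{\max}^2K+\nu^2M)\log^2L .
\end{equation}
Then with probability at least
\begin{equation}\label{eq:prob}
1-2\exp\Big(-c_2Q\max\Big\{\frac1\Lambda,\frac{\delta^2}{\mu^2\nu^2}\Big\}\Big)
\end{equation}
the following holds for all $w^0\in\N_{\rm init}$, all parameters as in \eqref{eq:par}, all $0<\eta\le1/C_L$, and all noise vectors with
\begin{equation}\label{eq:noise}
\|\A^*(e)\|\le\frac{2\varepsilon}{50N\kappa}d_0 .
\end{equation}
Every iterate of \eqref{eq:gd} lies in $\N$. For every $t$ at which $\delta_t:=\|Z(w^t)-Z_0\|_F/d_0$ is at least $\delta$,
\begin{equation}\label{eq:rate}
\|Z(w^t)-Z_0\|_F\le\frac{\varepsilon d_0}{\sqrt{2N\kappa^2}}(1-\eta\omega)^{t/2}+60\sqrt N\|\A^*(e)\|,\qquad \omega=\frac{d_{\min}}{40}.
\end{equation}
Moreover, let $\alpha\ge1$ and let $e\sim\mathrm{Normal}(0,\frac{\sigma^2d_0^2}{2L}I)+\iota\,\mathrm{Normal}(0,\frac{\sigma^2d_0^2}{2L}I)$ be independent of $r$. Then \eqref{eq:noise} holds with probability at least $1-L^{-\alpha}$ whenever
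\begin{equation}\label{eq:L}
L\ge c_\alpha\frac{\sigma^2}{\varepsilon^2}\kappa^4N^2\max(M,K\log L)\log L .
\end{equation}
\end{thm}

The choice $\delta=0$ is allowed. It gives \eqref{eq:rate} for all $t$, and hence exact recovery when $e=0$, which was left open in \cite{HA}.

\emph{Theorem~\ref{thm:main} contains the main theorem of \cite{HA}.} That result, Theorem~1 there, has the same conclusions with an unspecified $\omega>0$, and its condition on $L$ implies \eqref{eq:L}. Its sample bound and probability are
\begin{equation}\label{eq:HA}
Q\ge c\frac{\kappa^2N^2}{\xi^2\delta_*^2}\Lambda\log^4(LN)
\qquad\text{and}\qquad
1-2\exp\Big(-c\frac{\xi^2\delta_*^2QN}{\mu^2\nu^2\kappa^2}\Big).
\end{equation}
Here $\delta_*$ is the accuracy fixed in advance, written $\delta_t$ in \cite{HA}. Only $\delta_*\le4\varepsilon/(\sqrt N\kappa)$ is relevant, because \eqref{eq:noise} and \eqref{eq:rate} exclude larger errors. The parameter $\xi$ is defined in \cite[Lemma~8]{HA} as $\varepsilon/(50\sqrt N\kappa)$. For this value, and for every $\xi\le\min(1,\kappa/\sqrt N)$, the sample bound in \eqref{eq:HA} implies \eqref{eq:Q}, and \eqref{eq:prob} with $\delta=\delta_*/10$ implies the probability in \eqref{eq:HA}.

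\emph{The exponent in \eqref{eq:prob} is nearly sharp.} Take $N$ even, $M=1$, $K=2$, $e=0$, $h_{n0}=1$, $\delta>0$, and a set $W$ of $\delta^2Q$ time indices. Let the columns of each $\mC_n$ be $\one_W$ and $\one_{W^c}$, normalized, and let all entries of $\mC_nx_{n0}$ equal $Q^{-1/2}$. Then $\mu=\nu=\kappa=1$ and $\Lambda=1+2/\delta^2$, so the sample bounds hold for large $Q$. Start from $h_n=1$ and $\mC_nx_n=Q^{-1/2}\one_{W^c}$, a point of $\N_{\rm init}$. With probability at least $(N+1)^{-\delta^2Q}$ the sum $\sum_nr_n$ vanishes on $W$. In that case $\tf(w^0)=0$, and $\delta_t=\delta$ for all $t$. So the exponent cannot be improved in general by more than a factor of order $\log(N+1)$. In particular, the probability in \eqref{eq:HA} would be false for large $N$ if $\xi$ were read as an absolute constant.

For completeness we also supply an initial guess. This companion result plays no part in the proof of Theorem~\ref{thm:main}.

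\begin{thm}\label{thm:init}
Let $\varepsilon$, $\alpha$ and the Gaussian noise be as in Theorem~\ref{thm:main}. Assume \eqref{eq:L} and $L\ge Q\ge c_\alpha\varepsilon^{-2}\kappa^4N^2\Lambda\log^2L$. With probability at least $1-2L^{-\alpha}$, the spectral initializer lies in $\N_{\rm init}$ and $0.9d_{n0}\le d_n\le1.1d_{n0}$ for all $n$.
\end{thm}

The corresponding statement \cite[Theorem~2]{HA} is printed with an exponential probability and no condition on the noise. Its proof uses the noise condition and an event of probability $1-O(L^{-\alpha})$, and we claim it only in that form.

\section{Conclusion and Future Work}
The convergence theorem for modulated inputs follows from one concentration lemma, a count of arcs and the convexity of the regularizer. Its sample bound is linear in $N$ and does not depend on the accuracy. The initializer still needs $Q$ of order $N^2$, and we do not know whether this can be reduced.

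\appendices
\section{Preliminaries}\label{app:prelim}
We use the following standard inequalities. In them $p\ge1$, and $r,r'$ are independent Rademacher vectors.

\smallskip\noindent
\textbf{(P1) Matrix series} \cite[Corollary~4.2]{Tropp}. Let $B_i$ be fixed $k_1\times k_2$ matrices with variance parameter $v=\max(\|\sum_iB_iB_i^*\|,\|\sum_iB_i^*B_i\|)$. Then $\PP(\|\sum_ir_iB_i\|\ge u)\le(k_1+k_2)\exp(-u^2/2v)$. By integration, the $L^p$ norm of $\|\sum_ir_iB_i\|$ is at most $C\sqrt{v(p+\log(k_1+k_2))}$. The same holds for standard Gaussian coefficients.

\smallskip\noindent
\textbf{(P2) Decoupling} \cite[Theorem~8.11]{FR}. For fixed matrices $A_{ij}$ and a seminorm $f$,
\[
\Big\|f\Big(\sum_{i\ne j}r_ir_jA_{ij}\Big)\Big\|_{L^p}\le4\Big\|f\Big(\sum_{i,j}r_i'r_jA_{ij}\Big)\Big\|_{L^p}.
\]

\noindent
\textbf{(P3) Convex concentration} \cite[Theorem~6.10]{BLM}. If a seminorm $f$ on $\mathbb R^m$ is $\lambda$-Lipschitz, then $\PP(f(r)>\E f(r)+u)\le\exp(-u^2/8\lambda^2)$. By integration, $\|f(r)\|_{L^p}\le\E f(r)+C\lambda\sqrt p$.

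\subsection{Neighborhood Sets}
We measure the error and the penalty together, and work in a single set $\B$:
\[
H_n^2=\|h_nx_n^T-h_{n0}x_{n0}^T\|_F^2+G_n,\qquad H^2=\sum_nH_n^2,\qquad
R=\frac{\varepsilon d_0}{\sqrt N\kappa},\qquad \B=\{w:H\le R\}.
\]
Note that $R\le\varepsilon d_{\min}\le d_{\min}/15$ and $\delta d_0\le0.4R$.

\begin{lem}\label{lem:near}
We have $\B\subset\N$. For each $w=(h,x)\in\B$ there is a point $w'=(h',x')$ with $Z(w')=Z_0$ and $G(w')=0$ such that $a=h-h'$ and $b=x-x'$ satisfy
\[
d_{n0}(\|a_n\|^2+\|b_n\|^2)\le5H_n^2\quad\text{for all }n,\qquad \sum_n\|a_n\|\|b_n\|\le0.093H .
\]
\end{lem}

\begin{proof}
Fix $n$, rescale the problem so that $d_{n0}=1$, and drop the index $n$ from vectors. Then $H_n\le\varepsilon\le1/15$. Put $g=\sqrt{G_n}$. Since $\rho\ge0.81$, every argument of $G_0$ in $G_n$ is at most $1+g/0.9<1.08$. This gives $w\in\N$ and $\|h\|^2,\|x\|^2\le2.4$.

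By symmetry assume $\|h\|\ge\|x\|$. As $\|h\|\|x\|\in[\frac{14}{15},\frac{16}{15}]$, we have $0.6\le\|x\|\le\sqrt{16/15}$. With $\beta=h_0^*h$,
\begin{equation}\label{eq:split}
hx^T-h_0x_0^T=h_0(\beta x-x_0)^T+(h-\beta h_0)x^T .
\end{equation}
The two terms are orthogonal, so their Frobenius norms $s_1,s_2$ satisfy $s_1^2+s_2^2+g^2=H_n^2$. Also $|\beta|\ge(1-s_1)/\|x\|\ge0.9$. Set
\[
\beta'=\beta\min\{1,\sqrt{2d_n}/|\beta|\},\qquad h'=\beta'h_0,\qquad x'=x_0/\beta' .
\]
These are multiples of $h_0$ and $x_0$ with squared norms at most $2d_n$, so $G_n(h',x')=0$. From $|\beta|\le\|h\|\le\sqrt{2d_n}(1+g/1.8)$ we get $|\beta-\beta'|\le\frac56g$ and $|1/\beta-1/\beta'|\le|\beta-\beta'|/(2d_n)\le\frac59g$. Therefore
\[
\|a\|\le\tfrac53(s_2+g/2),\qquad \|b\|\le\tfrac{10}9(s_1+g/2).
\]
By Cauchy--Schwarz, $(s_1+g/2)^2+(s_2+g/2)^2\le\frac32H_n^2$. Hence $\|a\|^2+\|b\|^2\le5H_n^2$ and $\|a\|\|b\|\le\frac{25}{18}H_n^2$. Undoing the scaling and summing gives $\sum_n\|a_n\|\|b_n\|\le\frac{25}{18}H^2/d_{\min}\le0.093H$.
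\end{proof}

\section{Key Conditions}
For $w\in\B$ take $w',a,b$ from Lemma~\ref{lem:near}, and write
\[
D=Z(w)-Z_0,\qquad S=Z(a,b),\qquad \Phi=\tf-\|e\|^2,\qquad H_\delta=\max(H,\delta d_0).
\]
We say that the \emph{local RIP} holds if, for all parameters as in \eqref{eq:par} and all $w\in\B$,
\begin{equation}\label{eq:rip}
\|\A(S)\|\le0.1H_\delta,\qquad \big|\|\A(D)\|-\|D\|_F\big|\le0.2H_\delta .
\end{equation}
The first two subsections are deterministic and assume \eqref{eq:rip} and \eqref{eq:noise}. The last two prove these assumptions.

\subsection{Local regularity}
\begin{lem}\label{lem:reg}
Let $w\in\B$ and $\zeta=\max(\delta d_0,60\sqrt N\|\A^*(e)\|)$.
\begin{itemize}
\item[(a)] If $H\le0.4R$, then $\Phi\le0.28R^2$. If $H=R$, then $\Phi\ge0.52R^2$. If $H\ge\zeta$, then $\Phi\ge0.59H^2$.
\item[(b)] If $\Phi\ge0.59\zeta^2$, then $\|\nabla\tf\|^2\ge\omega\Phi$.
\end{itemize}
\end{lem}

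\begin{proof}
(a) We have $\Phi=\|\A(D)\|^2+G-2\Re\langle\A^*(e),D\rangle$. By \eqref{eq:rip}, $(\|\A(D)\|^2+G)^{1/2}$ differs from $H$ by at most $0.2H_\delta$. Since $D$ has rank at most $2N$, the last term has modulus at most $3\sqrt N\|\A^*(e)\|H\le\min(0.12R,0.05\zeta)H$. The three claims follow.

(b) Put $\bar H=\max(H,\zeta)$. By (a) and the hypothesis, $\Phi\ge0.59\bar H^2$. The derivative of $Z$ at $w$ in the direction $w-w'$ is $Z(a,x)+Z(h,b)=D+S$. Let $y_1=\A(D)-e$ and $y_2=\A(S)+e$. In the same direction, the derivative of $F$ is
\[
2\Re\langle y_1,y_1+y_2\rangle\ge\|y_1\|^2-\|y_2\|^2=F-\|y_2\|^2 ,
\]
and by convexity the derivative of $G$ is at least $G(w)-G(w')=G(w)$. The nuclear norm of $S$ is at most $0.1H$. Adding the two derivatives,
\[
2\|\nabla\tf\|\|w-w'\|\ge\Phi-\|\A(S)\|^2-2|\langle\A^*(e),S\rangle|
\ge\Phi-\Big(0.01+\frac{0.2}{60}\Big)\bar H^2\ge0.97\Phi .
\]
Square this and use $\|w-w'\|^2\le5H^2/d_{\min}\le8.5\Phi/d_{\min}$.
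\end{proof}

\subsection{Local smoothness}
\begin{lem}\label{lem:smooth}
Let $w\in\B$, $\Phi(w)\le0.28R^2$ and $0<\eta\le1/C_L$. Then $w^+=w-\eta\nabla\tf(w)$ lies in $\B$, and $\Phi(w^+)\le\Phi(w)-\eta\|\nabla\tf(w)\|^2$. One may take $C_L=C\rho L/d_{\min}$.
\end{lem}

\begin{proof}
Let $w_s=w-s\nabla\tf(w)$ for $0\le s\le\eta$. As long as this path stays in $\B\subset\N$, integration gives
\[
\Phi(w_s)\le\Phi(w)-(2s-C_Ls^2)\|\nabla\tf(w)\|^2\le\Phi(w)-s\|\nabla\tf(w)\|^2 .
\]
So the path cannot reach $\{H=R\}$, where $\Phi\ge0.52R^2$. This proves the first assertion.

For the second, splitting each $Z_n$ into its rows in \eqref{eq:A} gives $\|\A\|^2\le NM\le L$. Hence the Hessian of $F$ has norm $O(Ld_0)$ on the convex set $\N_{d_0}\cap\N_\mu\cap\N_\nu$. Each of the four parts of $G_n$ has the form $\rho\sum_jG_0(\|y_j\|^2)$, where $w\mapsto(y_j)_j$ is linear with squared norm at most $L/d_n$. On the same set $\|y_j\|^2\le3$, and in that range $y\mapsto G_0(\|y\|^2)$ has an $O(1)$-Lipschitz gradient. Different $G_n$ involve different variables, and $d_0\lesssim\rho/d_{\min}$, so the bound follows.
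\end{proof}

\subsection{Local-RIP}
Fix $\gamma=10^{-6}$. The next lemma is applied twice, once to sets of frequencies and once to the tangent space.

\begin{lem}\label{lem:chaos}
Let $V:\C^k\to\C^{L\times m}$ be linear, with $k,m\le L^2$. Suppose that $\|V(z)\|_F\le s\|z\|$ for all $z$ and that $\sum_j\|V(\one_j)\|^2\le\theta$, where $\theta>0$. Let $r\in\{\pm1\}^m$ be a Rademacher vector and $\tau\ge1$. With probability at least $1-\exp(-\tau)$, for all $z\in\C^k$,
\begin{equation}\label{eq:chaos}
\big|\|V(z)r\|^2-\|V(z)\|_F^2\big|\le(\gamma s^2+C_0\theta\log^2L)\|z\|^2+C_0\tau\|V(z)\|^2 ,
\end{equation}
where $C_0\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
Put $V_j=V(\one_j)$ and $X=[V_1r,\dots,V_kr]=\sum_ir_iB_i$. Thus $Xz=V(z)r$ and $B_i\one_j=V_j\one_i$. The hypotheses give
\[
\Big\|\sum_iB_i^*B_i\Big\|\le s^2,\qquad \Big\|\sum_iB_iB_i^*\Big\|=\Big\|\sum_jV_jV_j^*\Big\|\le\theta .
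\]
Let $X'$ be built in the same way from an independent copy $r'$.

\emph{The mean.} Let $Y$ be the block column with blocks $X^*B_i$. Then $Y=\sum_lr_lY_l$, where $Y_l$ has blocks $B_l^*B_i$. We have $\sum_lY_l^*Y_l=\sum_iB_i^*(\sum_lB_lB_l^*)B_i\preceq\theta s^2I$. Given $y=(y_i)$ and $z=(z_l)$ with $y_i,z_l\in\C^k$, write $y^j=(\overline{y_i[j]})_i$ and $z^j=(\overline{z_l[j]})_l$. Then
\[
\Big|\sum_{i,l}y_i^*B_l^*B_iz_l\Big|=\Big|\sum_{j,j'}(V_jz^{j'})^*V_{j'}y^j\Big|
\le\Big(\sum_j\|V_j\|\|y^j\|\Big)\Big(\sum_{j'}\|V_{j'}\|\|z^{j'}\|\Big)\le\theta\|y\|\|z\| .
\]
So $\|\sum_lY_lY_l^*\|=\|[Y_1,\dots,Y_m]\|^2\le\theta^2$. Apply (P1) to $X'^*X=\sum_ir_i'B_i^*X$ with $r$ fixed, and then to $Y$ and to $X$:
\begin{equation}\label{eq:mean}
\E\|X'^*X\|\lesssim\sqrt{\log L}\;\E\big(\|Y\|+\sqrt\theta\|X\|\big)\lesssim(s\sqrt\theta+\theta)\log L .
\end{equation}

\emph{The tail.} Let $U$ be the set of $z$ for which the right side of \eqref{eq:chaos} is at most $1$. Put
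\[
\Gamma=\sup_{z\in U}|z^*(X^*X-\E X^*X)z|,\qquad \Gamma'=\sup_{z\in U}|\langle X'z,Xz\rangle|,\qquad \Xi=\sup_{z\in U}\|Xz\| .
\]
By homogeneity, \eqref{eq:chaos} holds for all $z$ if $\Gamma\le1$. The implied constants below do not depend on $C_0$.

On $U$ we have $\|z\|^2\le(\gamma s^2+C_0\theta\log^2L)^{-1}$. So \eqref{eq:mean} and the AM--GM inequality give $\E\Gamma'\lesssim C_0^{-1/2}$. Also $\Xi^2\le1/\gamma+\Gamma$, whence $\Xi\lesssim1+\Gamma$. On $U$ we further have $\|V(z)\|\le\lambda:=(C_0\tau)^{-1/2}$. Thus $\Gamma'$ is a seminorm in $r'$ with Lipschitz constant $\lambda\Xi$, and $\E_{r'}\Gamma'$ is a seminorm in $r$ with Lipschitz constant $\lambda\E\Xi$. By (P2) and two applications of (P3),
\[
\|\Gamma\|_{L^\tau}\le4\|\Gamma'\|_{L^\tau}\lesssim\E\Gamma'+\lambda\sqrt\tau\,\|\Xi\|_{L^\tau}\lesssim C_0^{-1/2}(1+\|\Gamma\|_{L^\tau}).
\]
For large $C_0$ this forces $\|\Gamma\|_{L^\tau}\le\exp(-1)$. Markov's inequality then gives $\PP(\Gamma>1)\le\exp(-\tau)$.
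\end{proof}

The following estimate takes the place of chaining.

\begin{lem}\label{lem:rankone}
There are independent random variables $\tau_1,\dots,\tau_N\ge0$, with $\PP(\tau_n>\tau)\le6\exp(-\tau)$ for all $\tau\ge0$, such that for all $a\in\C^M$ and $b\in\C^K$,
\begin{align*}
\|\A_n(ab^T)\|^2\le{}&(1+\gamma)\|a\|^2\|b\|^2+C\tau_n\|\hat a\|_\infty^2\|\mC_nb\|_\infty^2\\
&+C\log^2L\,\Big(\frac{\nu_{\max}^2K}{Q}\|\hat a\|_\infty^2\|b\|^2+M\|a\|^2\|\mC_nb\|_\infty^2\Big).
\end{align*}
\end{lem}

\begin{proof}
For $\Omega\subset\mathbb Z_L$, let $\partial\Omega$ be the set of $\ell$ such that exactly one of $\ell,\ell+1$ lies in $\Omega$. It determines $\Omega$ up to complement, so
\[
\sum_\Omega L^{-|\partial\Omega|}\le2(1+1/L)^L\le6 .
\]
Apply Lemma~\ref{lem:chaos} to $V(b)=\operatorname{diag}(\one_\Omega)\mF_Q\operatorname{diag}(\mC_nb)$, with $\tau+|\partial\Omega|\log L$ in place of $\tau$. Here $s^2=|\Omega|/L$, $\|V(b)\|\le\|\mC_nb\|_\infty$ and $\theta=\nu_{\max}^2K/Q$. By the union bound, with probability at least $1-6\exp(-\tau)$, for all $\Omega$ and $b$,
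\begin{equation}\label{eq:sets}
\sum_{\ell\in\Omega}\big|\mF_Q(r_n\odot\mC_nb)[\ell]\big|^2
\le\Big((1+\gamma)\frac{|\Omega|}L+C_0\theta\log^2L\Big)\|b\|^2+C_0\big(\tau+|\partial\Omega|\log L\big)\|\mC_nb\|_\infty^2 .
\end{equation}
(For $\tau<1$ the probability bound is vacuous.) Let $\tau_n$ be the least $\tau\ge0$ for which \eqref{eq:sets} holds for all $\Omega$ and $b$. It depends only on $r_n$.

Now take $\tau=\tau_n$ and $\Omega=\Omega_u=\{\ell:|\hat a[\ell]|^2>u\}$, and integrate \eqref{eq:sets} over $0\le u\le\|\hat a\|_\infty^2$. The left side becomes $\|\A_n(ab^T)\|^2$. On the right, $\int|\Omega_u|\,du=\|\hat a\|^2=L\|a\|^2$, and
\[
\int|\partial\Omega_u|\,du=\sum_\ell\Big||\hat a[\ell+1]|^2-|\hat a[\ell]|^2\Big|
\le2\|\hat a\|\,\|\hat a[\,\cdot+1]-\hat a\|\le4\pi M\|a\|^2 .
\]
The last step is Parseval's identity together with $|\exp(-2\pi\iota j/L)-1|\le2\pi M/L$ for $0\le j<M$.
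\end{proof}

\begin{lem}\label{lem:rip}
Under \eqref{eq:Q}, the local RIP \eqref{eq:rip} holds with probability at least \eqref{eq:prob}.
\end{lem}

\begin{proof}
Let $c_2$ be small, $c_1=3/c_2$, and $\tau=c_2Q\max\{1/\Lambda,\delta^2/(\mu^2\nu^2)\}$. Then \eqref{eq:Q} gives $N\Lambda\log^2L\le c_2Q$ and $\tau\ge N$.

Let $w\in\B$. Both $w$ and $w'$ lie in $\B\subset\N$, so
\begin{equation}\label{eq:flat}
\|\hat a_n\|_\infty,\ \|\hat h_n'\|_\infty\le8\mu\sqrt{d_{n0}},\qquad
\|\mC_nb_n\|_\infty,\ \|\mC_nx_n'\|_\infty\le8\nu\sqrt{d_{n0}/Q}.
\end{equation}
Put
\[
m_n=\|\hat a_n\|_\infty\|\mC_nb_n\|_\infty+\|\hat a_n\|_\infty\|\mC_nx_n'\|_\infty+\|\hat h_n'\|_\infty\|\mC_nb_n\|_\infty .
\]
Using \eqref{eq:flat} on all factors gives $m_n^2\lesssim\mu^2\nu^2d_{n0}^2/Q$. Using \eqref{eq:sup} and Lemma~\ref{lem:near} instead on one factor of each product gives $m_n^2\lesssim\Lambda H_n^2/Q$. Whichever term attains the maximum in $\tau$, it follows that
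\begin{equation}\label{eq:m}
\tau\sum_nm_n^2\lesssim c_2H_\delta^2 .
\end{equation}

\emph{The remainder.} The variables of Lemma~\ref{lem:rankone} satisfy $\E\exp(\tau_n/2)\le7\le\exp(2)$. By independence and Markov's inequality, $\PP(\sum_n\tau_n>6\tau)\le\exp(2N-3\tau)\le\exp(-\tau)$. Lemmas~\ref{lem:rankone} and~\ref{lem:near} and \eqref{eq:flat} give
\[
\|\A_n(a_nb_n^T)\|\le(1+\gamma)\|a_n\|\|b_n\|+C\sqrt{\tau_n}\,m_n+CH_n\sqrt{\Lambda/Q}\,\log L .
\]
Sum over $n$, and use Cauchy--Schwarz and \eqref{eq:m}. On the event $\sum_n\tau_n\le6\tau$ we get
\[
\|\A(S)\|\le0.093(1+\gamma)H+C\sqrt{c_2}\,H_\delta\le0.1H_\delta .
\]

\emph{The tangent part.} For $z=(f_n,g_n)_n\in\C^{N(M+K)}$, let $T(z)$ have blocks $(f_nx_{n0}^T+h_{n0}g_n^T)/\sqrt{d_{n0}}$. Define the deterministic matrix $V(z)$ by $\A(T(z))=V(z)r$. By \eqref{eq:iso}, $\|V(z)\|_F^2=\|T(z)\|_F^2\le2\|z\|^2$. By \eqref{eq:A}, $\|V(\one_j)\|^2$ is at most $\nu^2/Q$ for each of the $NM$ coordinates of the $f_n$, and at most $\mu^2\nu_{\max}^2/Q$ for each of the $NK$ coordinates of the $g_n$. So \eqref{eq:chaos} holds with $s^2=2$ and $\theta=N\Lambda/Q$, except with probability $\exp(-\tau)$.

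The matrix $T=D-S$ has blocks $a_nx_n'^T+h_n'b_n^T$. It therefore equals $T(z)$ for some $z$ with all $f_n\perp h_{n0}$, and then $\|z\|=\|T\|_F\le1.1H$. Applying \eqref{eq:A} to the blocks $a_nx_n'^T+h_n'b_n^T$ gives $\|V(z)\|^2\le\sum_nm_n^2$. By \eqref{eq:chaos} and \eqref{eq:m},
\[
\big(\|\A(T)\|-\|T\|_F\big)^2\le\big|\|\A(T)\|^2-\|T\|_F^2\big|\le(3\gamma+Cc_2)H_\delta^2\le(0.002H_\delta)^2 .
\]
Consequently
\[
\big|\|\A(D)\|-\|D\|_F\big|\le0.002H_\delta+\|\A(S)\|+\|S\|_F\le0.195H_\delta .
\]
The two events we used depend neither on $w$ nor on the parameters \eqref{eq:par}.
\end{proof}

\subsection{Noise robustness}
\begin{lem}\label{lem:noise}
For the Gaussian noise of Theorem~\ref{thm:main}, with probability at least $1-L^{-\alpha}$,
\[
\|\A^*(e)\|\le C\alpha\sigma d_0\sqrt{\max(M,K\log L)\log L/L}.
\]
\end{lem}

\begin{proof}
Let $f_\ell^*$ and $\hat c_{n\ell}^T$ be the rows of $\mF_M$ and of $\sqrt L\,\mF_Q\operatorname{diag}(r_n)\mC_n$. The blocks of $\A^*(e)$ are $\sum_\ell e[\ell]f_\ell\hat c_{n\ell}^*$. We have $\|f_\ell\|^2=M/L$, $\sum_\ell f_\ell f_\ell^*=I$ and $\sum_\ell\hat c_{n\ell}\hat c_{n\ell}^*=LI$. Given $r$, the Gaussian series $\A^*(e)$ therefore has variance parameter at most $\sigma^2d_0^2\max(M,KJ^2)/L$, where $J=\max_{n,\ell}\|\hat c_{n\ell}\|_\infty$.

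Take $p=2\alpha\log L$. Each entry of $\hat c_{n\ell}$ is a Rademacher sum of variance one, so (P1) for diagonal matrices gives $\|J\|_{L^p}\lesssim\sqrt p$. By (P1) again, the $L^p$ norm of $\|\A^*(e)\|$ is at most $C\sigma d_0\sqrt{p\max(M,Kp)/L}$. Apply Markov's inequality.
\end{proof}

\section{Proof of Theorem 1}
The assertion about Gaussian noise follows from Lemma~\ref{lem:noise} and \eqref{eq:L}. For the rest, work on the event of Lemma~\ref{lem:rip}.

At $w^0\in\N_{\rm init}$, every argument of $G_0$ is at most $2d_{n0}/(3d_n)<1$. Thus $G(w^0)=0$ and $H(w^0)\le0.4R$, and Lemma~\ref{lem:reg}(a) gives $\Phi(w^0)\le0.28R^2$. By Lemma~\ref{lem:smooth} and induction, all iterates lie in $\B\subset\N$ and $\Phi(w^t)$ is nonincreasing.

Fix $t$ with $\delta_t\ge\delta$. If $\delta_td_0\le60\sqrt N\|\A^*(e)\|$, then \eqref{eq:rate} is immediate. Otherwise $H(w^t)\ge\delta_td_0\ge\zeta$, and Lemma~\ref{lem:reg}(a) gives
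\[
\Phi(w^j)\ge\Phi(w^t)\ge0.59\,\delta_t^2d_0^2\ge0.59\,\zeta^2\qquad\text{for all }j\le t .
\]
Lemmas~\ref{lem:reg}(b) and~\ref{lem:smooth} now give $\Phi(w^{j+1})\le(1-\eta\omega)\Phi(w^j)$ for $j<t$. Hence
\[
\delta_t^2d_0^2\le\frac{0.28}{0.59}R^2(1-\eta\omega)^t\le\frac{\varepsilon^2d_0^2}{2N\kappa^2}(1-\eta\omega)^t ,
\]
which proves \eqref{eq:rate}. \qed

\section{Proof of Theorem 2}
Fix $n$ and put $y_0=\A(Z_0)$. Then $\A_n^*(y_0)=\sum_qr_n[q]\,z_qc_{qn}^T$, where $z_q=((\mF^*y_0)[q+j])_{0\le j<M}$, with indices modulo $L$. This is a quadratic form in $r$, and by \eqref{eq:iso} its mean is $h_{n0}x_{n0}^T$.

Up to the order of its rows, the matrix with columns $z_q$ is a submatrix of a circulant of norm $\sqrt L\|y_0\|_\infty$. So, given $r$, the decoupled series $\sum_qr_n'[q]\,z_qc_{qn}^T$ has variance parameter at most
\[
\max\Big(M\|\mF^*y_0\|_\infty^2,\ \frac{\nu_{\max}^2K}{Q}L\|y_0\|_\infty^2\Big).
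\]
The entries of $\mF^*y_0$ and of $y_0$ are Rademacher sums with variances at most $\nu^2d_0^2/Q$ and $\mu^2d_0^2/L$, respectively. Take $p=2\alpha\log L$. By (P2), and (P1) used twice as in Lemma~\ref{lem:noise}, the $L^p$ norm of $\|\A_n^*(y_0)-h_{n0}x_{n0}^T\|$ is at most $Cpd_0\sqrt{\Lambda/Q}$. Now use Markov's inequality, a union bound over $n$, and Lemma~\ref{lem:noise}. With probability at least $1-2L^{-\alpha}$,
\[
\|\A_n^*(\hat y)-h_{n0}x_{n0}^T\|\le\chi d_{n0}\quad\text{for all }n,\qquad \chi=\frac{c\,\varepsilon}{\sqrt N\kappa},
\]
where $c$ is as small as we wish if $c_\alpha$ is large.

Rescale so that $d_{n0}=1$. Then $|d_n-1|\le\chi$. The matrix $\tilde h_n\tilde x_n^T-h_{n0}x_{n0}^T$ has rank at most two and operator norm at most $2\chi$. By \eqref{eq:split}, $(\tilde h_n,\tilde x_n)$ is within $O(\chi)$ of a pair $(\beta h_{n0},x_{n0}/\beta)$ with $|\beta|=1+O(\chi)$. This pair satisfies the convex constraints of the initializer, so the projections do not increase the distance to it. The projected vectors thus have norms $1+O(\chi)$, and their outer product is within $O(\chi)$ of $h_{n0}x_{n0}^T$ in Frobenius norm. Since also $2\sqrt{d_n}\le4/\sqrt3$, the initializer lies in $\N_{\rm init}$ when $c$ is small. \qed

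\end{document}
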